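\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\gB}{\gamma_{\mathrm B}}
\newcommand{\glin}{\gamma_{\mathrm{lin}}}

\title{Blackwell's Condition in Multi-Objective $H_\infty$ Control:\\ A Nonlinear Nehari Theorem and the Sharp Price $2\ln k$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a linear plant on which $k$ quadratic objectives must stay below prescribed multiples of the energy of an adversarial disturbance. Blackwell's condition asks only that each fixed weighting of the objectives can be met by its own controller. We show that with unbounded actions and disturbances this condition no longer implies approachability, and we determine what it does imply. It yields one nonlinear output-feedback controller that meets all $k$ objectives at every time, once the energy budgets are multiplied by $(2+o(1))\ln k$. The constant $2$ is optimal, even if the objectives need only be met in the long run. For linear controllers, time-varying or not, the corresponding factor is exactly $k$. The proof extends the distance formula of Nehari and Arveson, on which $H_\infty$ control rests, to nonlinear controllers and arbitrary norms. The loss is at most the martingale type $2$ constant of the norm, and this constant is exact for costs that are sums of squared norms. As an application, nonlinear feedback attenuates a disturbance in all frequency bands at once, which Bode's integral forbids for linear feedback.
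\end{abstract}

\section{Introduction}

A controller is usually given several specifications, such as limits on the temperature error of each room of a building and on the effort of each actuator, and all of them must hold whatever the disturbance does. For linear plants there are two established ways to proceed. The first is to add the objectives with fixed weights. Against stochastic noise a suitable choice of weights loses nothing \citep{khargonekar1991,jadbabaie2024}. Against an adversary, the weighted problem is a standard $H_\infty$ problem, which is solved by the distance formula of \citet{nehari1957} and \citet{arveson1975} and for which nonlinear controllers offer no advantage \citep{khargonekar1986}. However, the adversary can put the whole weighted cost on one objective, so with $k$ objectives equal weights may lose a factor $k$. The second way is to impose all the specifications on one linear controller, by convex optimization over the Youla parameter \citep{boyd1991}, linear matrix inequalities \citep{scherer1997} or nonsmooth optimization \citep{apkarian2006}. These methods say nothing about what a nonlinear controller could achieve. Such controllers are known to help for peak-to-peak criteria \citep{stoorvogel1995} and in static problems such as Kashin's representation \citep{lyubarskii2010}, but even online control takes linear policies as its benchmark \citep{agarwal2019}.

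The theorem of \citet{blackwell1956} suggests a third way. In a repeated game, if each weighting of the objectives can be guaranteed separately, then adapting the weights guarantees all objectives together. \citet{shimkin1993} and \citet{mannor2004} carried this principle over to stochastic games. \citet{misra2025} brought it to control on continuous state spaces under adversarial disturbances, assuming finite actions, bounded rewards, an observed state and a drift condition for all policies, and they left continuous actions open. Their argument, like the earlier ones, needs the reward collected between two updates of the weights to be negligible compared with the past. In $H_\infty$ control this fails, since one disturbance sample can outweigh the whole history. Moreover, stability has to be proved, and under output feedback the rewards are not observed, which can already make Blackwell's condition insufficient in finite games \citep{mannor2014}. We ask what Blackwell's condition guarantees in this setting. To our knowledge, nothing better than the factor $k$ of equal weights was known.

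\par\emph{Contributions}: Firstly, we show that Blackwell's condition yields one stabilizing controller that meets all objectives at all times up to a factor $(2+o(1))\ln k$ in energy, and that this factor is optimal (Theorem~\ref{thm:main}). A family of single-objective problems thus determines the best gain over all causal controllers up to a factor $\sqrt{(2+o(1))\ln k}$. Secondly, we obtain this from a Nehari theorem for nonlinear controllers and general norms (Theorem~\ref{thm:nehari}), whose constant we identify exactly for sums of squared norms (Proposition~\ref{prop:exact}). Martingale type is known to govern the \emph{rate} of approachability in repeated games \citep{rakhlin2011}, whereas here it governs \emph{which targets} can be reached. Thirdly, we give an explicit controller with factor $2\mathrm e\ln k$ that solves a convex-concave problem at each step, and a finite-memory version of it. Lastly, we show that for linear controllers the factor $k$ cannot be improved.

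\section{Problem formulation}\label{sec:formulation}

\emph{Notation}: Signals are sequences in Euclidean spaces, indexed by $t\ge0$ and set to zero for $t<0$. We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, $\norm{\cdot}$ for the $\ell_2$ norm of a signal, and $v_{<t}:=(v_0,\dots,v_{t-1})$. The probability simplex in $\mathbb R^k$ is $\Delta_k$, and $D(a,T)$ is the distance from $a$ to $T$. Throughout, $k\ge2$.

Player $1$ chooses a control $v$, Player $2$ chooses a disturbance $w$, and the plant is
\begin{equation}\label{eq:plant}
 z=(z^1,\dots,z^k)=Fw+Gv,\qquad y=Hw,
\end{equation}
where $F,G,H$ are known, bounded, causal linear operators on $\ell_2$, possibly time-varying. By causality they act on all sequences. A \emph{controller} is a sequence of maps $v_t=\pi_t(y_0,\dots,y_t)$. It is \emph{stable} if $\norm v\le C\norm w$ for some $C$ and all $w\in\ell_2$, and \emph{linear} if $w\mapsto v$ is linear.

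The form \eqref{eq:plant} covers the usual output-feedback problem. Let $x_{t+1}=Ax_t+B_uu_t+B_ww_t$ with $x_0=0$, let $o_t=C_ox_t+D_ow_t$ be measured, and let $z_t$ be linear in $(x_t,u_t,w_t)$. Given $K,L$ with $A+B_uK$ and $A-LC_o$ stable, put
\[
 y_t=o_t-C_o\hat x_t,\qquad u_t=K\hat x_t+v_t,\qquad \hat x_{t+1}=A\hat x_t+B_uu_t+Ly_t,\qquad \hat x_0=0 .
\]
Then $y$ does not depend on $v$, the causal maps $o\mapsto u$ correspond one-to-one to the causal maps $y\mapsto v$, and stability means a finite gain from $w$ to $(x,u)$.

At \emph{level} $\gamma$, the reward vector, its average and the target set are
\[
 \mathbf r_t:=\big(\gamma^2|w_t|^2-|z^i_t|^2\big)_{i=1}^k,\qquad \bar{\mathbf r}_t:=\frac1t\sum_{s<t}\mathbf r_s,\qquad T:=[0,\infty)^k .
\]
Different budgets for different objectives are obtained by rescaling the $z^i$.

\begin{definition}\label{def:attain}
A controller \emph{approaches} $T$ at level $\gamma$ if $D(\bar{\mathbf r}_t,T)\to0$ for every sequence $w$. It \emph{attains} level $\gamma$ if it is stable and
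\begin{equation}\label{eq:attain}
 \max_{i}\norm{z^i}\le\gamma\norm w\qquad\text{for all }w\in\ell_2 .
\end{equation}
\end{definition}

Applying \eqref{eq:attain} to the truncations of an arbitrary sequence $w$ gives $\bar{\mathbf r}_t\in T$ for \emph{every} $t$, so attaining implies approaching. Since controllers are deterministic, this covers an adaptive Player $2$. Let $\gamma_\star$ be the infimum of the attained levels, and $\glin$ the infimum over linear controllers.

For $\lambda\in\Delta_k$, let $\gamma(\lambda)$ be the infimum of those $\gamma$ for which some stable linear controller gives $\sum_i\lambda_i\norm{z^i}^2\le\gamma^2\norm w^2$ for all $w\in\ell_2$. Such a controller keeps $\bar{\mathbf r}_t$ in the half-space $\{\mathbf r:\langle\lambda,\mathbf r\rangle\ge0\}\supset T$, and any classical $H_\infty$ design for the weighted output provides one. \emph{Blackwell's condition}, that each of these half-spaces can be enforced, thus holds at all levels above
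\[
 \gB:=\sup_{\lambda\in\Delta_k}\gamma(\lambda).
\]

\section{What does Blackwell's condition provide?}\label{sec:response}

It is convenient to allow general norms. Let $\norm\cdot_Z$ be a continuous seminorm on the $\ell_2$ outputs, and let $\norm\cdot_W$ be a norm on the disturbances that is equivalent to $\norm\cdot$. The \emph{multiobjective case} is $\norm z_Z=\max_i\norm{z^i}$ and $\norm w_W=\norm w$. Define
\[
 W_t:=\{w\in\ell_2:(Hw)_s=0\text{ for }s<t\},\qquad V_t:=\{v\in\ell_2:v_s=0\text{ for }s<t\}.
\]
These are the disturbances that are invisible before time $t$, and the controls that are inactive before time $t$.

\begin{assumption}[Response at level $r$]\label{ass:response}
There is $C<\infty$ such that for every $t\ge0$ and $w\in W_t$ there is $v\in V_t$ with
\[
 \norm{Fw+Gv}_Z\le r\norm w_W,\qquad \norm v\le C\norm w_W .
\]
\end{assumption}

Let $\rho$ be the infimum of such $r$. The assumption describes a clairvoyant player, who waits for the first nonzero measurement and is then told the entire disturbance. It is necessary for a gain of $r$. Indeed, a stable controller answers $w=0$ with $v=0$, so its answer to any $w\in W_t$ lies in $V_t$. For Hilbert norms it is also sufficient, by the following formula of \citet{arveson1975}. If $\tilde F$ is a bounded operator between Hilbert spaces, and $(W_t)$ and $(Y_t)$ are decreasing sequences of closed subspaces of its domain and codomain, then
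\begin{equation}\label{eq:arveson}
 \inf\big\{\norm{\tilde F+\Xi}_{\mathrm{op}}:\ \Xi W_t\subset Y_t\text{ for all }t\big\}=\sup_t\ \sup_{w\in W_t,\ \norm w\le1}D(\tilde Fw,Y_t),
\end{equation}
where $\Xi$ ranges over bounded linear operators. (This is the distance formula for the nest generated by the spaces $Y_t\oplus W_t$, applied to the operator $(\zeta,w)\mapsto(\tilde Fw,0)$.) The next Lemma shows that Blackwell's condition is equivalent to the existence of clairvoyant responses.

\begin{lemma}[Blackwell level]\label{lem:level}
In the multiobjective case, $\gB=\rho\le\gamma_\star$.
\end{lemma}

\begin{proof}
We have just seen that $\rho\le\gamma_\star$. Let $r>\gB$. For each $\lambda$ there is a stable controller whose weighted gain is strictly below $r$. By stability each $\norm{z^i}/\norm w$ is bounded, so its weighted gain is at most $r$ for all weights near $\lambda$. By compactness, finitely many stable controllers serve all of $\Delta_k$. Let $C$ be the largest of their stability constants.

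Fix $w\in W_t$, and let $v^{(j)}\in V_t$ and $z^{(j)}$ be the controls and outputs of these controllers. For every $\lambda$, some $j$ has $\sum_i\lambda_i\norm{z^{(j),i}}^2\le r^2\norm w^2$. By von Neumann's minimax theorem, there is a probability vector $\mu$ with $\sum_j\mu_j\norm{z^{(j),i}}^2\le r^2\norm w^2$ for all $i$. By convexity, $v=\sum_j\mu_jv^{(j)}$ is a response at level $r$. Hence $\rho\le\gB$.

Conversely, let Assumption~\ref{ass:response} hold, and fix $\lambda$ and $\eta>0$. Put $\Lambda z:=(\sqrt{\lambda_i}z^i)_i$, $\tilde Fw:=(\Lambda Fw,0)$ and $\tilde Gv:=(\Lambda Gv,\sqrt\eta\,v)$. Since $\tilde G$ is bounded below, the spaces $Y_t:=\tilde GV_t$ are closed, and every $\Xi$ in \eqref{eq:arveson} equals $\tilde GQ$ for a bounded $Q$ with $QW_t\subset V_t$ for all $t$. These inclusions say that $(Qw)_t$ is a function of $y_0,\dots,y_t$, so $Q$ is a stable linear controller. Thus \eqref{eq:arveson} gives $\gamma(\lambda)^2\le r^2+\eta C^2$, and $\gB\le\rho$ follows.
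\end{proof}

\section{Algorithm}\label{sec:algorithm}

It remains to turn clairvoyant responses into a causal controller. To do so we replace the squared output norm by a smooth function, and the squared disturbance norm by a strongly convex one. A similar pairing of smoothness with convexity underlies the Lipschitz extension theorem of \citet{ball1992}.

\begin{definition}\label{def:potential}
A \emph{$c$-potential} is a finite, convex, even function $U$ of the output, with $U(0)=0$ and
\begin{equation}\label{eq:smooth}
 U(z)\ge\norm z_Z^2,\qquad U(z+h)+U(z-h)\le2U(z)+2c\norm h_Z^2 .
\end{equation}
A \emph{penalty} is a continuous, even function $R$ of the disturbance, with $R(0)=0$ and
\begin{equation}\label{eq:convex}
 R(w+h)+R(w-h)\ge2R(w)+2\norm h_W^2 .
\end{equation}
\end{definition}

Setting $z=0$ and $w=0$ gives $U(h)\le c\norm h_Z^2$ and $R(h)\ge\norm h_W^2$. In the multiobjective case we take $R(w)=\norm w^2$, and an explicit potential is
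\begin{equation}\label{eq:Up}
 U_p(z):=\Big(\sum_i\norm{z^i}^p\Big)^{2/p},\qquad p:=\max\{2,2\ln k\},\qquad c=(p-1)k^{2/p}<2\mathrm e\ln k .
\end{equation}
To verify this, recall from \citet{ball1994} that in $L_p$ and in the Schatten class $S_p$,
\begin{equation}\label{eq:bcl}
 \norm{a+b}_p^2+\norm{a-b}_p^2\le2\norm a_p^2+2(p-1)\norm b_p^2\qquad(p\ge2),
\end{equation}
with the reverse inequality for $1<p\le2$. The inequality applies to $U_p$ because $\ell_p$-sums of Hilbert spaces embed isometrically in $L_p$ by means of Gaussian variables. Finally, $U_p(h)\le k^{2/p}\norm h_Z^2$.

The best potential is described by martingales. A \emph{dyadic martingale} is a finite sum $M=\sum_j\epsilon_jd_j$, where the $\epsilon_j$ are independent uniform signs and the vector $d_j$ is a function of $\epsilon_{<j}$. The \emph{martingale type $2$ constant} $\tau$ of $\norm\cdot_Z$ is the least number with
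\begin{equation}\label{eq:type}
 \E\norm M_Z^2\le\tau^2\sum_j\E\norm{d_j}_Z^2
\end{equation}
for all dyadic martingales. The following construction is due to \citet{pisier1975}. For its use in online learning, see \citet{foster2018}.

\begin{lemma}[Best potential]\label{lem:potential}
If $\tau<\infty$, there is a $\tau^2$-potential.
\end{lemma}

\begin{proof}
Let $U(z):=\sup\{\E\norm{z+M}_Z^2-\tau^2\sum_j\E\norm{d_j}_Z^2\}$, where the supremum is over dyadic martingales. This function is convex and even. Taking $M=0$ gives $U(z)\ge\norm z_Z^2$, and \eqref{eq:type} gives $U(0)=0$. Consider the martingales that start with $d_1=h$ and continue, according to the sign $\epsilon_1$, with an arbitrary martingale for $z+h$ or for $z-h$. They show that $U(z)\ge\frac12U(z+h)+\frac12U(z-h)-\tau^2\norm h_Z^2$. This is \eqref{eq:smooth}, and at $z=0$ it shows that $U$ is finite.
\end{proof}

Fix a $c$-potential $U$, a penalty $R$ and a small $\eta>0$. With $r$ and $C$ from Assumption~\ref{ass:response}, choose $g\ge0$ such that
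\begin{equation}\label{eq:g}
 g^2\ge cr^2+\eta C^2 .
\end{equation}
Define
\begin{equation}\label{eq:J}
 \Phi(w,v):=U(Fw+Gv)+\eta\norm v^2,\qquad
 J_t(w,v_{<t}):=\inf_{v'\in\ell_2:\ v'_{<t}=v_{<t}}\Phi(w,v')-g^2R(w).
\end{equation}
Thus $J_t$ is the excess cost of a player who has committed to $v_{<t}$ and is then told $w$. Algorithm~\ref{alg:main} minimizes the worst such excess among the disturbances that agree with the measurements. For a single quadratic objective this is worst-case certainty equivalence \citep{basar1995}.

\begin{algorithm}[ht]
\caption{Multiobjective control by worst-case prediction}\label{alg:main}
\KwIn{plant $(F,G,H)$, potential $U$, penalty $R$, constants $\eta$ and $g$ satisfying \eqref{eq:g}}
\For{$t=0,1,2,\dots$}{
 observe $y_t$, and set $\mathcal A_t\gets\{w\in\ell_2:(Hw)_s=y_s\text{ for }s\le t\}$\;
 apply $v_t\gets\arg\min_a\ \sup_{w\in\mathcal A_t}J_{t+1}\big(w,(v_{<t},a)\big)$\;
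}
\end{algorithm}

We show below that each step is a convex-concave problem. With $U=U_p$ it is also an adaptive scalarization. If a saddle point predicts the output $\hat z\neq0$, then by the first-order conditions the planned control minimizes $\sum_i\lambda_i\norm{z^i}^2+\eta\norm v^2$ against the predicted disturbance, with $\lambda_i=(\norm{\hat z^i}^2/U_p(\hat z))^{p/2-1}$. As in Blackwell's strategy, the worst objectives receive the largest weights. The difference is that the weights are computed from the predicted final costs rather than from the running average.

\section{Performance analysis}\label{sec:analysis}

We first prove the guarantee for general norms (Theorem~\ref{thm:nehari}). We then estimate its constant in the multiobjective case (Proposition~\ref{prop:type}) and deduce the main result (Theorem~\ref{thm:main}).

\begin{theorem}[Nonlinear Nehari theorem]\label{thm:nehari}
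Let Assumption~\ref{ass:response} and \eqref{eq:g} hold. Then Algorithm~\ref{alg:main} is well defined, and
\begin{equation}\label{eq:guarantee}
 \norm z_Z^2+\eta\norm v^2\le g^2R(w)\qquad\text{for every }w\in\ell_2 .
\end{equation}
In particular, if $\norm\cdot_W=\norm\cdot$ and $\tau<\infty$, then
\begin{equation}\label{eq:nehari}
 \rho\ \le\ \inf_{\text{stable controllers}}\ \sup_{w\ne0}\frac{\norm z_Z}{\norm w}\ \le\ \tau\rho .
\end{equation}
\end{theorem}

\begin{proof}
The idea is that the excess cost is concave in whatever has not yet been observed. The minimax theorem then lets Player $1$ commit to one more control at no loss. This step takes the place of the completion lemma of \citet{parrott1978} in the Hilbert case.

Firstly, we prove the concavity. The function $\Phi$ is finite, nonnegative and jointly convex. Hence the infimum in \eqref{eq:J} is a finite convex function of $(w,v_{<t})$, and $J_t$ is continuous on every finite-dimensional affine subspace. Let $h\in W_t$, and let $h'\in V_t$ be its response from Assumption~\ref{ass:response}. By \eqref{eq:smooth}, the parallelogram law and \eqref{eq:g}, for all $w$ and $v'$,
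\[
 \Phi(w+h,v'+h')+\Phi(w-h,v'-h')\le2\Phi(w,v')+2g^2\norm h_W^2 .
\]
The controls $v'\pm h'$ agree with $v'$ before time $t$. Taking the infimum over $v'$ and subtracting $g^2$ times \eqref{eq:convex} gives
\[
 J_t(w+h,v_{<t})+J_t(w-h,v_{<t})\le2J_t(w,v_{<t}).
\]
Together with continuity on lines, this shows that $J_t(\cdot,v_{<t})$ is concave on every translate of $W_t$.

Secondly, with $\mathcal A_{-1}:=\ell_2$, we prove by induction that
\begin{equation}\label{eq:invariant}
 J_t(w,v_{<t})\le0\qquad\text{for all }w\in\mathcal A_{t-1}.
\end{equation}
For $t=0$, the response $v$ to $w\in W_0=\ell_2$ satisfies $\Phi(w,v)\le(cr^2+\eta C^2)\norm w_W^2\le g^2R(w)$.

Assume \eqref{eq:invariant} at time $t$, and put $f(a,w):=J_{t+1}(w,(v_{<t},a))$. The set $\mathcal A_t$ contains a truncation of the true disturbance, so it is a translate of $W_{t+1}$, and $f(a,\cdot)$ is concave on it. For each $w$, the function $f(\cdot,w)$ is $\eta|a|^2$ plus a finite convex function that is bounded below. Hence the sets $K_w:=\{a:f(a,w)\le0\}$ are compact. Take $w^{(1)},\dots,w^{(n)}\in\mathcal A_t$, and write $w^\mu:=\sum_j\mu_jw^{(j)}\in\mathcal A_t\subset\mathcal A_{t-1}$ for $\mu\in\Delta_n$. The minimax theorem for finitely many convex functions, the concavity and \eqref{eq:invariant} give
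\[
 \min_a\max_jf(a,w^{(j)})=\sup_{\mu\in\Delta_n}\min_a\sum_j\mu_jf(a,w^{(j)})
 \le\sup_{\mu}\min_af(a,w^\mu)=\sup_\mu J_t(w^\mu,v_{<t})\le0 .
\]
So the compact sets $K_w$, $w\in\mathcal A_t$, have the finite intersection property, and therefore a common point. The function $\sup_{w\in\mathcal A_t}f(\cdot,w)$ is lower semicontinuous, strongly convex, and nonpositive at that point. It has a unique minimizer $v_t$, and \eqref{eq:invariant} holds at time $t+1$.

Lastly, we pass to the infinite horizon. The true disturbance $w\in\ell_2$ belongs to every $\mathcal A_t$. By \eqref{eq:invariant} and $U\ge\norm\cdot_Z^2$, for each $t\ge1$ there is a control $v^{(t)}$ that agrees with $v$ before time $t$ and satisfies
\[
 \norm{Fw+Gv^{(t)}}_Z^2+\eta\norm{v^{(t)}}^2\le g^2R(w)+1/t .
\]
The $v^{(t)}$ are bounded in $\ell_2$ and converge coordinatewise to $v$, so $v\in\ell_2$ and the convergence is weak. The left-hand side is a continuous convex function of the control, hence weakly lower semicontinuous. This proves \eqref{eq:guarantee}.

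For the upper bound in \eqref{eq:nehari}, take $R=\norm\cdot^2$, the potential of Lemma~\ref{lem:potential} and equality in \eqref{eq:g}. The controller is stable by \eqref{eq:guarantee}. Now let $\eta\downarrow0$ and then $r\downarrow\rho$. The lower bound was shown in Section~\ref{sec:response}.
\end{proof}

For a Hilbert norm we have $\tau=1$, and \eqref{eq:nehari} returns the classical optimal gain. For the multiobjective norm, we bound $\tau$ by combining the hyperbolic cosine method of \citet{pinelis1994} with the good-$\lambda$ method of \citet{burkholder1973}.

\begin{proposition}[Type constant]\label{prop:type}
For $\norm z_Z=\max_i\norm{z^i}$ and every $b>1$,
\[
 \tau^2\le\Big(\frac b{b-1}\Big)^3\Big(1+\sqrt{2\ln(2kb^3)}\Big)^2 .
\]
Taking $b=\ln k$ for $k\ge3$ gives $\tau^2\le2\ln k+O(\sqrt{\ln k})$.
\end{proposition}

\begin{proof}
Let $M_j$ be the partial sums of a dyadic martingale, $M^*:=\max_j\norm{M_j}_Z$, $S_j^2:=\sum_{l\le j}\norm{d_l}_Z^2$, and let $S$ be the final value of $S_j$. Note that $S_j$ is a function of $\epsilon_{<j}$.

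In a Hilbert space,
\[
 \tfrac12\big(\cosh\norm{x+h}+\cosh\norm{x-h}\big)\le\cosh\norm x\,\cosh\norm h\le\mathrm e^{\norm h^2/2}\cosh\norm x .
\]
Indeed, $s\mapsto\cosh\sqrt s$ is convex, so for given $\norm x$ and $\norm h$ the left-hand side is largest when $h$ is parallel to $x$. Hence, for every $\theta>0$, the process $\mathrm e^{-\theta^2S_j^2/2}\sum_i\cosh(\theta\norm{M_j^i})$ is a nonnegative supermartingale starting at $k$. If $S\le s$ surely, the maximal inequality with $\theta=a/s$ gives
\begin{equation}\label{eq:tail}
 \Prob(M^*\ge as)\le2k\,\mathrm e^{-a^2/2}.
\end{equation}

Now let $S$ be arbitrary, and put $a:=\sqrt{2\ln(2kb^3)}$ and $\delta:=(b-1)/(1+a)$. For $x>0$, let $j_0$ be the first index with $\norm{M_{j_0}}_Z>x$. Let $M'$ be the martingale that keeps only the increments with $j>j_0$ and $S_j\le\delta x$. Its square function is at most $\delta x$. On the event $\{M^*>bx,\ S\le\delta x\}$ we have $\norm{M_{j_0}}_Z\le(1+\delta)x$, so $(M')^*\ge(b-1-\delta)x=a\delta x$. Applying \eqref{eq:tail} to $M'$, conditionally on the signs up to $j_0$, gives
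\[
 \Prob(M^*>bx)\le\Prob(S>\delta x)+b^{-3}\,\Prob(M^*>x).
\]
Integrating against $2x\,dx$ yields $(b^{-2}-b^{-3})\,\E(M^*)^2\le\delta^{-2}\,\E S^2$, which is the claim.
\end{proof}

\begin{theorem}[Price of $k$ objectives]\label{thm:main}
Let $\kappa_k$ be the least constant such that $\gB^2\le\gamma_\star^2\le\kappa_k\gB^2$ for every plant with $k$ objectives. Then $\kappa_k=(2+o(1))\ln k$. More precisely:
\begin{enumerate}
\item[(a)] $\kappa_k\le2\ln k+O(\sqrt{\ln k})$. For every $k\ge2$, Algorithm~\ref{alg:main} with the explicit potential \eqref{eq:Up} attains any level $\gamma$ with $\gamma^2>2\mathrm e\ln k\cdot\gB^2$.
\item[(b)] There are time-invariant plants with finite impulse response, $y_t=w_{t-1}$ and $\gB\le1$, on which no controller approaches $T$ at a level with $\gamma^2<(2-o(1))\ln k$.
\item[(c)] For every $k$, the least constant $\kappa$ such that $\glin^2\le\kappa\gB^2$ for every plant is exactly $k$.
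\end{enumerate}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:level} gives $\gB=\rho\le\gamma_\star$. Part (a) then follows from Theorem~\ref{thm:nehari}, with Proposition~\ref{prop:type} for the first claim and \eqref{eq:Up} for the second. Equal weights give $\glin^2\le k\gB^2$. Part (b) is Proposition~\ref{prop:lower} below, and the lower bound in (c) is Proposition~\ref{prop:bode}.
\end{proof}

The bounds do not depend on the dimensions, the horizon or the stability margins of the plant. Theorem~\ref{thm:nehari} also covers targets with infinitely many faces, and specifications on several disturbance channels.

\begin{corollary}[Other targets]\label{cor:other}
Let $\gamma>0$ and $d,l\ge2$.
\begin{enumerate}
\item[(i)] Let $z_t\in\mathbb R^d$. Suppose that for every matrix $\Lambda\succeq0$ of trace one, some stable controller gives $\sum_tz_t^\top\Lambda z_t\le\gamma^2\norm w^2$. Then one stable controller gives $\sum_tz_tz_t^\top\preceq2\mathrm e\ln d\cdot\gamma^2\norm w^2I$.
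\item[(ii)] Let $w=(w^1,\dots,w^l)$. Suppose that for all $\lambda\in\Delta_k$ and all positive $\mu\in\Delta_l$, some stable controller gives $\sum_i\lambda_i\norm{z^i}^2\le\gamma^2\sum_j\norm{w^j}^2/\mu_j$. Then one stable controller gives
\[
 \max_i\norm{z^i}\le2\mathrm e\sqrt{\ln k\,\ln l}\ \gamma\sum_j\norm{w^j}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Let $\norm z_Z$ be the operator norm of the matrix with columns $z_t$. The proof of $\rho\le\gB$ in Lemma~\ref{lem:level}, with the matrices $\Lambda$ in place of $\Delta_k$, gives $\rho\le\gamma$. By \eqref{eq:bcl}, the squared Schatten norm with $p=\max\{2,2\ln d\}$ is a $c$-potential with $c<2\mathrm e\ln d$. Apply \eqref{eq:guarantee}.

(ii) Let $\norm w_W:=\sum_j\norm{w^j}$ and $\delta\in(0,1)$. For $w\neq0$, the weights $\mu_j=(1-\delta)\norm{w^j}/\norm w_W+\delta/l$ give $\sum_j\norm{w^j}^2/\mu_j\le\norm w_W^2/(1-\delta)$. The same proof, with a finite cover of the compact set of pairs $(\lambda,\mu)$ with $\min_j\mu_j\ge\delta/l$, gives $\rho^2\le\gamma^2/(1-\delta)$. Hence $\rho\le\gamma$. Let $p'=\max\{2,2\ln l\}$ and $q=p'/(p'-1)$. By the reverse of \eqref{eq:bcl} and H\"older's inequality,
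\[
 R(w):=(p'-1)\,l^{2/p'}\Big(\sum_j\norm{w^j}^q\Big)^{2/q}
\]
is a penalty, and $R(w)\le2\mathrm e\ln l\cdot\norm w_W^2$. Apply \eqref{eq:guarantee} with the potential \eqref{eq:Up}.
\end{proof}

Algorithm~\ref{alg:main} plans over an infinite horizon. For a time-invariant plant whose past disturbances are known, for instance under state feedback with $B_w$ injective, a window of fixed length is enough. The proof uses a quadratic partition of unity, as in IMS localization \citep[Sec.~3.1]{cycon1987}.

\begin{proposition}[Finite memory]\label{prop:memory}
In the multiobjective case, let $y_t=w_{t-1}$, and let $F$ and $G$ be convolutions with impulse responses $F(j)$ and $G(j)$. Let Assumption~\ref{ass:response} and \eqref{eq:g} hold. For every $N\ge2$ there is a time-invariant controller $v_t=\pi(w_{t-N},\dots,w_{t-1})$ that attains the level
\[
 g+\frac{4}N\sum_{j\ge1}j\Big(|F(j)|+\frac g{\sqrt\eta}|G(j)|\Big),
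\]
provided that the sum is finite. It solves $N$ finite-dimensional convex-concave problems per step.
\end{proposition}

\begin{proof}
Truncate $w$, $v$ and $z$ to the times $0,\dots,N-1$. By causality, the truncated plant satisfies Assumption~\ref{ass:response} with the same $r$ and $C$, so Theorem~\ref{thm:nehari} applies to it. For $n\in\mathbb Z$, let $\chi_n(t):=\sqrt{2/N}\sin(\pi(t-n)/N)$ for $n\le t<n+N$, and $\chi_n(t):=0$ otherwise. Then $\sum_n\chi_n(t)^2=1$ and $\sum_n(\chi_n(t)-\chi_n(t-1))^2=4\sin^2(\pi/2N)$. By the triangle inequality,
\begin{equation}\label{eq:window}
 \sum_n\big(\chi_n(t)-\chi_n(t-j)\big)^2\le(4j/N)^2 .
\end{equation}

At each time $n$, start a copy of the truncated algorithm and feed it $w^{(n)}:=\chi_nw$. Let $v^{(n)}$ be its control, extended by zero, and let $z^{(n)}:=Fw^{(n)}+Gv^{(n)}$. Apply $v:=\sum_n\chi_nv^{(n)}$, which has the stated form. We have $w=\sum_n\chi_nw^{(n)}$ and $\sum_n\norm{w^{(n)}}^2=\norm w^2$. The Cauchy--Schwarz inequality in $n$ and \eqref{eq:guarantee} give
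\[
 \norm v^2\le\sum_n\norm{v^{(n)}}^2\le\frac{g^2}\eta\norm w^2,\qquad
 \Big\lVert\sum_n\chi_nz^{(n),i}\Big\rVert\le g\norm w .
\]
The remaining part of the output is
\[
 z_t-\sum_n\chi_n(t)z_t^{(n)}=\sum_{j\ge1}\sum_n\big(\chi_n(t-j)-\chi_n(t)\big)\big(F(j)w^{(n)}_{t-j}+G(j)v^{(n)}_{t-j}\big).
\]
By \eqref{eq:window} and Cauchy--Schwarz, the $j$-th term has $\ell_2$ norm at most $(4j/N)(|F(j)|+g\eta^{-1/2}|G(j)|)\norm w$. Summing over $j$ completes the proof.
\end{proof}

\section{Worst-case plants}\label{sec:examples}

We now show that the constants cannot be improved. The first two results use the same family of plants. Let $a_1,\dots,a_n$ be vectors of norm at most one in a finite-dimensional normed space $E$. The \emph{prediction plant} has $w_t,v_t\in\mathbb R^n$, $y_t=w_{t-1}$ and
\begin{equation}\label{eq:prediction}
 z_t=\sum_{j=1}^n\big(w_{t-n+j}(j)-v_{t-n+j}(j)\big)\,a_j ,
\end{equation}
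where $w_s(j)$ is the $j$-th entry of $w_s$. A disturbance $w\in W_t$ vanishes before time $t-1$. Respond with $v_s=w_s$ for $s\ge t$. Then $w-v$ is supported at time $t-1$, and its $n$ entries reach the output at $n$ different times. Hence
\begin{equation}\label{eq:predresponse}
 \sum_s\norm{z_s}_E^2\le\norm w^2,\qquad\norm v\le\norm w .
\end{equation}

An \emph{attack} after time $t_0$, with amplitude $b>0$ and pattern $\xi\in\mathbb R^n$, sets $w_{t_0+j}(j)=b\xi_j$ for $j=1,\dots,n$, and all other entries at these times to zero. Write $v_{t_0+j}(j)=b\hat\xi_j$. For a fixed controller, amplitude and earlier history, $\hat\xi_j$ is a function of $\xi_{<j}$, and
\begin{equation}\label{eq:attack}
 z_{t_0+n}=b\sum_j(\xi_j-\hat\xi_j)\,a_j .
\end{equation}

As a first example, let $n=1+\lfloor\log_2k\rfloor$ and $E=\ell_\infty^k$, with one objective per coordinate, so that $\gB\le1$ by \eqref{eq:predresponse} and Lemma~\ref{lem:level}. Let the rows of the matrix $[a_1,\dots,a_n]$ run through all sign vectors with first entry $1$. Then $\max_i|z^i_{t_0+n}|=b\sum_j|\xi_j-\hat\xi_j|$, and signs $\xi_j$ opposite to $\hat\xi_j$ make this at least $bn$ with energy $b^2n$. Thus $\kappa_k\ge1+\lfloor\log_2k\rfloor$, and since $\kappa_k\le k$ we get $\kappa_2=2$. To reach the sharp constant we use a random code whose noisy codewords are almost unpredictable. This is soft covering \citep{wyner1975}, and the entropy estimate follows \citet{hayashi2006}.

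\begin{proposition}[The factor $2\ln k$ is necessary]\label{prop:lower}
Let $\beta\in(0,1)$, $m:=k-1$,
\[
 n:=\big\lfloor2(1-\beta)^2\beta^{-2}\ln m\big\rfloor\ge1,\qquad \delta:=\big(2\beta^{-3}m^{-\beta^2}\big)^{1/2}.
\]
There is a time-invariant plant with finite impulse response, $k$ objectives, $y_t=w_{t-1}$ and $\gB\le1$, on which no controller approaches $T$ when $\gamma^2<\beta^2n/(1+\delta)^2$. For $\beta=(\ln m)^{-1/3}$ this threshold is $(2-o(1))\ln k$.
\end{proposition}

\begin{proof}
Firstly, we choose a code $x^1,\dots,x^m\in\{\pm1\}^n$. Let $I$ be uniform on $\{1,\dots,m\}$. Given $I$, let $\xi_1,\dots,\xi_n$ be independent signs with means $\beta x_j^I$. The relative entropy of the law of $\xi$ from the uniform law is
\[
 \mathrm{KL}=\E\ln\Big(\frac1m\sum_iL_i\Big),\qquad L_i:=\prod_j(1+\beta x^i_j\xi_j).
\]
Average over independent uniform codewords. Given $(I,x^I,\xi)$, each $L_i$ with $i\ne I$ has mean one. By Jensen's inequality and $\ln(1+s)\le s^\beta/\beta$, the average of $\mathrm{KL}$ is at most
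\[
 \E\ln\Big(1+\frac{L_I}m\Big)\le\frac{m^{-\beta}}\beta\Big(\frac{(1+\beta)^{1+\beta}+(1-\beta)^{1+\beta}}2\Big)^n .
\]
The coefficients $\binom{1+\beta}j$ decrease in absolute value for $j\ge2$. So the last bracket is at most
\[
 1+\frac{\beta(1+\beta)}2\cdot\frac{\beta^2}{1-\beta^2}=1+\frac{\beta^3}{2(1-\beta)},
\]
and its $n$-th power is at most $m^{\beta(1-\beta)}$. We can therefore fix a code with $\mathrm{KL}\le m^{-\beta^2}/\beta$.

Secondly, we show that every predictor fails on some pattern. Put $\mu_j:=\E[x_j^I\mid\xi_{<j}]$, so that $\E[\xi_j\mid\xi_{<j}]=\beta\mu_j$. The chain rule and Pinsker's inequality give $\mathrm{KL}\ge\frac12\beta^2\E|\mu|^2$, hence $\E|\mu|^2\le\delta^2$. For arbitrary functions $\hat\xi_j$ of $\xi_{<j}$, let
\[
 \Gamma:=\max_{\xi\in\{\pm1\}^n}\max\Big\{\max_i|\langle x^i,\xi-\hat\xi\rangle|,\ |\hat\xi|\Big\}.
\]
Then $\Gamma\ge\E\langle x^I,\xi-\hat\xi\rangle=\beta n-\E\langle\mu,\hat\xi\rangle\ge\beta n-\delta\Gamma$. So $\Gamma\ge\Gamma_0:=\beta n/(1+\delta)$.

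Lastly, take the prediction plant with $E=\ell_\infty^m$ and $a_j=(x_j^i)_{i\le m}$. Its coordinates are the first $m$ objectives, and the last objective is $z^k=v$. By \eqref{eq:predresponse} and Lemma~\ref{lem:level}, $\gB\le1$. Let $\gamma^2<\Gamma_0^2/n$. After any history and for any amplitude $b$, \eqref{eq:attack} shows that some attack lowers one coordinate of the cumulative reward by at least $b^2(\Gamma_0^2-\gamma^2n)$ over its $n$ steps. If $b$ is large enough, then $D(\bar{\mathbf r}_t,T)\ge1$ at the end of the attack. Repeating this forever produces a disturbance for which $D(\bar{\mathbf r}_t,T)$ does not tend to zero.
\end{proof}

The next result shows that martingale type is the right quantity in Theorem~\ref{thm:nehari}.

\begin{proposition}[Exact constant]\label{prop:exact}
Let $X$ be a finite-dimensional normed space with martingale type $2$ constant $\tau_X$. Consider the plants whose output at each time is a finite list of vectors in $X$, and let $\norm z_Z^2$ be the sum of their squared norms over the list and over time. The least constant that can replace $\tau$ in \eqref{eq:nehari} for all such plants is exactly $\tau_X$. The same holds if only time-invariant plants are allowed.
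\end{proposition}

\begin{proof}
Summing \eqref{eq:type} over the list and over time gives $\tau\le\tau_X$. For the converse, take a dyadic martingale $M(\epsilon)=\sum_{j=1}^m\epsilon_jd_j(\epsilon_{<j})$ in $X$, and put $c_j^2:=\E\norm{d_j}_X^2$. After an arbitrarily small perturbation we may assume that all $c_j>0$. It suffices to construct a prediction plant with $\rho\le1$ on which every controller has squared gain at least $\E\norm M_X^2/\sum_jc_j^2$.

Call a sign sequence of length less than $m$ a \emph{node}, and number the $n=2^m-1$ nodes in order of increasing length. Let $\omega$ assign an independent uniform sign $\omega(\nu)$ to each node $\nu$. Let $E$ be the space of $X$-valued functions of $\omega$, with $\norm a_E^2=\E\norm{a(\omega)}_X^2$. Up to scaling, its elements are finite lists of vectors in $X$. For a path $\sigma\in\{\pm1\}^m$ and the node $\nu=\sigma_{<j}$, put
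\[
 \epsilon_j:=\sigma_j\,\omega(\sigma_{<j}),\qquad a_\nu(\omega):=c_j^{-1}\,\omega(\nu)\,d_j(\epsilon_{<j}).
\]
The vector $a_\nu$ depends on $\sigma$ only through $\nu$. For every fixed $\sigma$, the sequence $\epsilon$ is uniform. Hence $\norm{a_\nu}_E=1$, and \eqref{eq:predresponse} gives $\rho\le1$.

Draw $\sigma$ uniformly and independently of $\omega$. Attack once with amplitude one, taking $\xi_\nu=c_j\sigma_j$ at the nodes $\nu=\sigma_{<j}$ of the path and $\xi_\nu=0$ elsewhere. The energy is $\sum_jc_j^2$, and by \eqref{eq:attack} the output at the end of the attack is
\[
 \zeta(\omega)=M(\epsilon)-\sum_\nu\hat\xi_\nu\,a_\nu(\omega),
\]
where each $\hat\xi_\nu$ is a function of $\sigma$.

We claim that the last sum has mean zero given $\epsilon$. Given $(\sigma,\epsilon)$, the signs $\omega(\nu)$ off the path remain independent and uniform. As $a_\nu$ is $\omega(\nu)$ times a function of the signs at the proper ancestors of $\nu$, the terms off the path have conditional mean zero. On the path, at $\nu=\sigma_{<j}$, the earlier entries of $\xi$ are determined by $\sigma_{<j}$, and so is $\hat\xi_\nu$, while $a_\nu(\omega)=c_j^{-1}\sigma_j\epsilon_jd_j(\epsilon_{<j})$. Since $\sigma$ is independent of $\epsilon$, this term has mean zero given $(\sigma_{<j},\epsilon)$. This proves the claim.

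By Jensen's inequality, $\E_\sigma\norm\zeta_E^2\ge\E\norm M_X^2$. So some path $\sigma$ forces the required gain.
\end{proof}

Our last example separates linear from nonlinear control in a classical problem. A scalar disturbance is measured with one step of delay, and the error $w-v$ should be small in each of the $k$ frequency bands $B_i:=\{\vartheta:(i-1)\pi/k\le|\vartheta|<i\pi/k\}$. The Fej\'er means of order $N$ of the indicators of the $B_i$ are strictly positive, even trigonometric polynomials. They sum to one, and each has mean $1/k$. By the Fej\'er--Riesz theorem, they equal $|\phi_i|^2$ on the unit circle for real polynomials $\phi_i$. With $\mathsf S$ the unit delay, the plant is
\[
 z^i=\phi_i(\mathsf S)(w-v),\qquad y_t=w_{t-1}.
\]

\begin{proposition}[Linear controllers lose the factor $k$]\label{prop:bode}
For this plant, $\gB^2\le1/k$ for every $N$, whereas $\liminf_{N\to\infty}\glin\ge1$.
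\end{proposition}

\begin{proof}
For $\lambda\in\Delta_k$, write $\sum_i\lambda_i|\phi_i|^2=|\psi|^2$, where $\psi$ is a real polynomial without zeros in the closed unit disc. Since $|\psi|^2$ has mean $1/k$, we have $\psi(0)^2\le1/k$. The controller $v=(1-\psi(0)/\psi)(\mathsf S)\,w$ is stable and strictly causal in $w$. It gives $\sum_i\lambda_i\norm{z^i}^2=\psi(0)^2\norm w^2$, so $\gB^2\le1/k$.

Let a linear controller $v=Qw$ attain level $\gamma$. We use the standard reduction to time-invariant controllers \citep[cf.][]{feintuch1985}. By causality $Q\mathsf S^n=\mathsf S^nQ_n$, where $Q_n:=(\mathsf S^*)^nQ\mathsf S^n$, so each $Q_n$ attains level $\gamma$. So do the Ces\`aro means of the $Q_n$, and any weak operator limit point $\bar Q$ of these means. The operator $\bar Q$ is bounded, Toeplitz and strictly lower triangular. Thus $I-\bar Q=s(\mathsf S)$ for a bounded analytic function $s$ on the disc, with $s(0)=1$ and $\max_i|\phi_i|\,|s|\le\gamma$ almost everywhere on the circle. Bode's integral inequality, which is the subharmonicity of $\ln|s|$, gives
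\[
 0\le\frac1{2\pi}\int_{-\pi}^{\pi}\ln|s|\,d\vartheta\le\ln\gamma-\frac1{2\pi}\int_{-\pi}^{\pi}\ln\max_i|\phi_i|\,d\vartheta .
\]
We have $1/k\le\max_i|\phi_i|^2\le1$, and $\max_i|\phi_i|\to1$ almost everywhere by Fej\'er's theorem. So the last integral tends to zero as $N\to\infty$.
\end{proof}

As the filters become sharp, no linear controller improves on the level one of doing nothing, which is the waterbed effect. By Theorem~\ref{thm:main}, one nonlinear controller keeps the error energy in every band below the fraction $(2+o(1))\ln k/k$ of the disturbance energy, for every disturbance. By Proposition~\ref{prop:memory}, it can be taken time-invariant and of finite memory.

\section{Conclusions}\label{sec:conclusions}

For linear plants with unbounded actions and disturbances, Blackwell's condition determines the attainable energy budgets up to the sharp factor $(2+o(1))\ln k$, while linear controllers can lose the factor $k$. The result follows from a nonlinear Nehari theorem whose constant is the martingale type of the performance norm. The method has three limitations. The plant must be known, evaluating $\gB$ requires a search over the weights, and the potential that gives the constant $2$ is defined by a supremum, whereas the explicit one gives $2\mathrm e$. It remains open whether a policy gradient update, such as that of \citet{misra2025}, can replace the saddle-point computation while keeping the logarithmic factor. It is also open whether martingale type gives the price of every convex target up to a universal constant.

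\end{document}
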